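\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ei}{\eta_{\mathrm{int}}}
\newcommand{\eb}{\eta_{\mathrm{bd}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}

\title{\bf Sharp Conditions for Uniform Closure of\\ State-Inclusive Logistic Koopman Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite Koopman model requires observables whose time derivatives lie close to their own span. For the state-inclusive logistic dictionary of Johnson and Yeung, the known convergence theorems for these derivatives are pointwise, exclude the hyperplanes through the centers, and use an approximant that is nonlinear in the dictionary. In this paper we determine the uniform error of the best constant matrix, in every dimension, as a function of the steepness $\alpha$ and the mesh width $h$. For every nonzero Lipschitz vector field, the error on an interior cube tends to zero with $h$ if and only if $h^{-1}e^{-\pi^2/(\alpha h)}\to0$. On the whole region covered by the mesh, if the field crosses the boundary, the condition becomes $\sqrt{\alpha/h}\,e^{-\kappa/(\alpha h)}\to0$, where $\kappa=\pi^2/2+2\log^2(1+\sqrt2)$. For fields with $r$ bounded derivatives we find the worst-case interior error up to constant factors. We apply the results to the Van der Pol oscillator and the toggle switch.
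\end{abstract}

\section{Introduction}

The Koopman operator describes a nonlinear system through the linear evolution of functions of its state \cite{koopman}. Methods such as extended dynamic mode decomposition replace this operator by a matrix acting on a finite dictionary \cite{williams}. There are general theorems on convergence of these methods for each fixed observable as the dictionary grows \cite{korda,cukarska}. \emph{Closure} is a different requirement. It asks that the derivative of every dictionary element be nearly in the span, so the functions to be approximated change with the dictionary.

Johnson and Yeung \cite{jy} introduced the state-inclusive logistic lifting (SILL) for this purpose. They assume that the vector field is a combination of products of logistic functions with totally ordered centers. Their main theorem shows that the derivative of each product approaches an explicit expression as the steepness $\alpha$ tends to infinity, at every point off the hyperplanes through the centers. Johnson, Balakrishnan and Yeung \cite{jby,jby1} proved an exponential rate for this convergence and extended it to mixed dictionaries. The approximating expression is still nonlinear in the dictionary. They estimate the remaining step, to a constant matrix, in expectation over random parameters and states.

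We study the error of the best constant matrix at the worst point, with no hyperplanes removed. We need no ordering of the centers, and the field need not lie in the span of the dictionary. Our main result, Theorem~\ref{thm:main}, is a necessary and sufficient condition for this error to vanish. With $N+1$ centers per axis and $\alpha=\beta N/\log N$, the error on an interior cube tends to zero exactly when
\[
\beta<\pi^2=9.869\ldots
\]
On the whole cube, for a field that crosses its boundary, it tends to zero exactly when
\[
\beta\le\kappa:=\frac{\pi^2}{2}+2\log^2(1+\sqrt2)=6.488\ldots
\]
On a fixed fine mesh, the error grows linearly in $\alpha$. Thus the limit considered in \cite{jy,jby,jby1} cannot by itself give a vanishing uniform error for a fixed nonzero field. Theorem~\ref{thm:smooth} gives sharp rates for smoother fields.

Approximation of a given function by sigmoids with prescribed parameters is well developed. Optimal Sobolev rates appear in \cite{lmx,fw,bd}, and \cite{fw,bd} already suppress aliasing by taking the sigmoids wider than the mesh by a logarithmic factor. Exponentially small saturation errors are familiar from \cite{ms}. Our tools come from rational approximation. The correspondence between logistic translates and rational functions with exponentially clustered poles is explained in \cite{ht}. Lemma~\ref{lem:rat} is a form of the classical Chebyshev--Markov, Bernstein--Walsh and Bernstein estimates for prescribed poles \cite{walsh,be}. The interpolant in Lemma~\ref{lem:int} is a variant of Stenger's \cite{stenger}, and estimates of such products go back to Newman \cite{newman}. We prove the versions that we use. The contribution here is the two-sided closure estimate, including its boundary constant.

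Section~\ref{sec:problem} defines the closure error. Section~\ref{sec:sill} describes the dictionary and treats the derivative of one logistic function. Section~\ref{sec:field} reduces the general problem to that case. Section~\ref{sec:conv} proves the main theorems, and Section~\ref{sec:ex} gives two examples.

\section{The Koopman Generator Approximation Problem}\label{sec:problem}

\subsection{The Koopman Generator}

Let $\dot x=f(x)$ be a system on $Q=[0,1]^n$. Its Koopman generator sends a differentiable observable $\phi$ to $f\cdot\nabla\phi$. For an integer $r\ge1$, let $\|f\|_r$ be the largest $L^\infty(\R^n)$ norm of a partial derivative of order at most $r$ of a component of $f$. A Lipschitz field on $Q$ has an extension with $\|f\|_1<\infty$, and a field that is $C^r$ near $Q$ has one with $\|f\|_r<\infty$. We fix such an extension.

\subsection{Problem Statement}

\begin{definition}
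The \emph{closure error} of a dictionary $\psi=(\psi_l)$ on $P\subset Q$ is
\[
E_P(f)=\inf_K\ \sup_{x\in P}\ \max_l\big|f(x)\cdot\nabla\psi_l(x)-(K\psi(x))_l\big|,
\]
where $K$ ranges over constant real square matrices.
\end{definition}

This is the best bound in the definition of uniform finite approximate closure in \cite{jy}, with the maximum norm on vectors. Write $\|\cdot\|_P$ and $\dist_P$ for the uniform norm and distance on $P$. The rows of $K$ can be chosen separately, so
\begin{equation}\label{eq:rows}
E_P(f)=\max_l\dist_P\big(f\cdot\nabla\psi_l,\ \spn\psi\big).
\end{equation}

\begin{assumption}
The region is $P=[a,b]^n$. Either $P=Q$, or $0<a<b<1$, in which case we call $P$ \emph{interior}.
\end{assumption}

\section{SILL Functions and Finite Approximate Closure}\label{sec:sill}

Let $N$ be a positive integer, $h=1/N$ and $\alpha\ge1$. Put
\[
\sigma(u)=\frac1{1+e^{-u}},\qquad \lambda_j(x)=\sigma(\alpha(x-jh)),\qquad \Lambda_v(x)=\prod_{i=1}^n\lambda_{v_i}(x_i).
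\]
The SILL dictionary on the evenly spaced mesh is $\psi=(1,x,(\Lambda_v))$, with $v\in\{0,\dots,N\}^n$. Our estimates involve the quantities
\begin{equation}\label{eq:eta}
\tau=\alpha h,\qquad \ei=\alpha(1+\tau^{-1})e^{-\pi^2/\tau},\qquad \eb=\alpha(1+\tau^{-1/2})e^{-\kappa/\tau}.
\end{equation}

The letters $c,C$ denote positive constants independent of $\alpha$, $h$ and the mesh indices. They may depend on $n$, $r$, $P$ and on a fixed field $f$. We always assume that $h$ is smaller than such a constant, and $\asymp$ denotes equality up to such constants. Note that $\ei\le C\eb$, and that both are comparable to $\alpha$ when $\tau$ is bounded below.

A quantity is \emph{negligible} if it is $O(h^m)$ for every $m$. We call the parameters \emph{steep} if $\alpha\ge h^{-1/2}$. In that case $1/\tau\le\alpha$ and $N\le\alpha^2$, and $\alpha^Ce^{-c\alpha}$ is negligible. Otherwise $h\le\tau\le h^{1/2}$, and $h^{-C}e^{-c/\tau}$, $\ei$ and $\eb$ are negligible.

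We identify functions of $x$ with functions of $u=\alpha x$. Thus $\lambda_j$ becomes $\sigma_j(u)=\sigma(u-j\tau)$, and $\lambda_j'=\alpha\sigma_j'$. Set
\[
V=\spn\{\sigma_0,\dots,\sigma_N\},\qquad V^+=V+\spn\{1,u\}.
\]
The span of $\psi$ contains $V^{\otimes n}$, and its restriction to a line parallel to an axis lies in $V^+$. We therefore need upper bounds for approximation from $V$ and lower bounds for approximation from $V^+$.

\subsection{Logistic Functions as Rational Functions}

With $y=e^u$ we have $\sigma(u-p)=y/(y+e^p)$. We say that $R(u)$ has \emph{pole list} $p_1,\dots,p_m$ if it is a real polynomial in $y$ of degree at most $m$ divided by $\prod_k(y+e^{p_k})$. If the $p_k$ are distinct and $R$ vanishes at $y=0$, partial fractions show that $R\in\spn\{\sigma(\cdot-p_k)\}$.

For an interval $I=[A,B]$ define
\[
\rho(u)=\log\frac{e^A+e^u}{e^B+e^u}\quad(u\in\R),\qquad \ell(u)=\log\frac{e^u-e^A}{e^B-e^u}\quad(A<u<B).
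\]
Then $\rho'(u)=\sigma(u-A)-\sigma(u-B)\in(0,1)$. Let $g(t)=\log\coth(|t|/4)$, which is positive and decreasing in $|t|$.

\begin{lemma}\label{lem:rat}
Write $g_k=g(\rho(p_k)-\rho(p_1))$, and let $R$ have pole list $p_1,\dots,p_m$.
\begin{enumerate}
\item[(i)] If the $p_k$ are distinct, then
$\dist_I\big(\sigma'(\cdot-p_1),\spn\{\sigma(\cdot-p_k)\}\big)\le\exp(-\sum_{k\ge2}g_k)$.
\item[(ii)] Suppose that $p_1=p_2\ne p_k$ for $k\ge3$, and that $R-\sigma'(\cdot-p_1)$ has at most a simple pole at $y=-e^{p_1}$. Then
$\|R\|_I\ge(\rho'(p_1)/4)^2\exp(-\sum_{k\ge3}g_k)$.
\item[(iii)] For $A<u<B$, and with an absolute constant $C$,
\[
|R'(u)|\le C\ell'(u)\Big(1+\sum_ke^{-|\ell(u)-\rho(p_k)|/2}\Big)\|R\|_I.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $w^2=(e^A-y)/(e^B-y)$. Rational functions of $y$ are exactly the even rational functions of $w$. The interval $I$ corresponds to the imaginary axis together with $\infty$, and $y=-e^{p_k}$ corresponds to $\pm w_k$, where $w_k=e^{\rho(p_k)/2}$. The product
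\[
\Phi(w)=\prod_k\frac{w+w_k}{w-w_k}
\]
has modulus one on the imaginary axis. The maximum principle for $R/\Phi$ gives
\begin{equation}\label{eq:bw}
|R|\le\|R\|_I\,|\Phi|\qquad(\operatorname{Re}w\ge0).
\end{equation}
At $u=t+\mathrm i\pi$ we may take $w=e^{\rho(t)/2}$, and the $k$th factor of $\Phi$ is then $\coth((\rho(t)-\rho(p_k))/4)$. As $t\to p_1$, the first factor is asymptotic to $4/(\rho'(p_1)(t-p_1))$, while
\[
\sigma(u-p_1)\sim(t-p_1)^{-1},\qquad \sigma'(u-p_1)\sim-(t-p_1)^{-2}.
\]
Multiplying \eqref{eq:bw} by $(t-p_1)^2$ and taking the limit proves (ii).

For (i), the function $T=(\Phi+1/\Phi)/2$ is even in $w$, has pole list $p_1,\dots,p_m$, and satisfies $\|T\|_I\le1$. For a real $C_0$ with $|C_0|=\frac12\rho'(p_1)\exp(-\sum_{k\ge2}g_k)$, the difference $\sigma'(\cdot-p_1)-C_0T\sigma(\cdot-p_1)$ has only simple poles. It is finite at $y=\infty$ and vanishes at $y=0$, so it lies in the span. The error of this approximation is at most $|C_0|$.

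For (iii), the point $u$ corresponds to $w=\mathrm i\xi$ with $\xi=e^{\ell(u)/2}$. Put
\[
Z=\sum_k\frac{\xi w_k}{\xi^2+w_k^2}\le\sum_ke^{-|\ell(u)-\rho(p_k)|/2}.
\]
On the right half of the disc $|w-\mathrm i\xi|\le\xi/(2+Z)$ we have $|w-w_k|^2\ge(\xi^2+w_k^2)/4$. Hence
\[
\log|\Phi(w)|\le\sum_k\frac{2w_k\operatorname{Re}w}{|w-w_k|^2}\le8.
\]
By \eqref{eq:bw} and the symmetry $w\mapsto-\bar w$, we get $|R|\le e^8\|R\|_I$ on the whole disc. Cauchy's estimate and $|dw/du|=\xi\ell'(u)/2$ give (iii).
\end{proof}

To evaluate the sums in Lemma~\ref{lem:rat}, define for $s\in[0,\infty]$ and $t>0$
\[
G_s(t)=g\Big(\int_0^t\sigma(s+u)\,du\Big)=g\big(\log(1+\sigma(s)(e^t-1))\big).
\]
These functions decrease in $t$. They satisfy $G_s\ge G_\infty=g$, and $G_s(t)\le Ce^{-t/2}$ for $t\ge1/2$.

\begin{lemma}\label{lem:sum}
We have $J(s):=\int_0^\infty G_s=\pi^2/2+2\arsinh^2(e^{-s/2})$. In particular $J(0)=\kappa$ and $J(\infty)=\pi^2/2$. Uniformly in $s$, in $0<\tau\le1$ and in $M\in\{1,2,\dots,\infty\}$,
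\[
\sum_{m=1}^MG_s(m\tau)=\frac1\tau\int_0^{M\tau}G_s-\frac12\log\min(M,1/\tau)+O(1).
\]
\end{lemma}

\begin{proof}
Put $\zeta=(1+e^s)^{-1/2}$ and substitute $\xi=(1+\sigma(s)(e^t-1))^{-1/2}$. Expanding in powers of $\zeta$ gives
\[
J(s)=\int_0^1\log\frac{1+\xi}{1-\xi}\,\frac{2\,d\xi}{\xi(1-\zeta^2\xi^2)}
=\frac{\pi^2}2+\sum_{m\ge1}\frac{2\zeta^{2m}}m\sum_{l=1}^m\frac1{2l-1}
=\frac{\pi^2}2+2\artanh^2\zeta.
\]
Also $\artanh\zeta=\arsinh(e^{-s/2})$.

The function $G_s(t)+\log t$ extends smoothly to $(t,\sigma(s))\in[0,1]\times[1/2,1]$. Thus $G_s(t)-\log^+(1/t)$ has uniformly bounded variation on $(0,\infty)$, and its sum differs from $\tau^{-1}$ times its integral by $O(1)$. For $\log^+(1/t)$ itself, the asserted formula is Stirling's formula for $\min(M,\lfloor1/\tau\rfloor)!$.
\end{proof}

\subsection{The Derivative of One Logistic Function}

Let $d_j=\dist_{[0,1]}(\lambda_j',V)$, so that $d_j\le\alpha/4$. Let $s_j=\tau\min(j,N-j)$ be the distance from the $j$th center to the boundary in the variable $u$.

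\begin{lemma}\label{lem:up}
Let $\tau\le1$. Then $d_j\le C\alpha e^{-c/\tau}$ for all $j$. For steep parameters,
\[
d_j\le C\eb\ \text{ for all }j,\qquad d_1\le C\tau\eb,\qquad d_j\le C\ei\ \text{ if }s_j\ge2\log(1/\tau).
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:rat}(i) on $I=[0,\alpha]$ gives $d_j\le\alpha e^{-S_j}$, where $S_j=\sum_{k\ne j}g(\rho(k\tau)-\rho(j\tau))$. Since $\rho'(\alpha-u)=\rho'(u)$, we have $S_j=S_{N-j}$. So assume $j\le N/2$, and put $s=j\tau$. From $\rho'\le\sigma\le1$ we obtain
\[
S_j\ge\sum_{m=1}^jg(m\tau)+\sum_{m=1}^{N-j}G_s(m\tau).
\]
As $(N-j)\tau\ge\alpha/2\ge1/2$, Lemma~\ref{lem:sum} gives $S_j\ge c/\tau-C$. This is the first claim.

For steep parameters $\tau^{-1}\int_{\alpha/2}^\infty G_s=O(1)$. With $H(s)=J(s)+\int_0^sg$, Lemma~\ref{lem:sum} therefore gives
\begin{equation}\label{eq:S}
S_j\ge\frac{H(s)}\tau-\frac12\log\frac1\tau-\frac12\log^+\min(j,1/\tau)-C.
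\end{equation}
We have $g(s)\ge2e^{-s/2}$ and $J'(s)\ge-\sqrt2e^{-s/2}$. Hence $H'(s)\ge\frac12e^{-s/2}$ and $H(s)\ge\kappa+\frac13\min(s,1)$. The resulting term $\frac13\min(j,1/\tau)$ absorbs the last logarithm in \eqref{eq:S}, which proves $d_j\le C\eb$.

Next, $g(t)\ge\log(1/t)$ gives $H(\tau)\ge\kappa+\tau\log(1/\tau)-C\tau$, which proves the bound on $d_1$. Finally, $H(s)\ge\pi^2-Ce^{-s/2}\ge\pi^2-C\tau$ when $s\ge2\log(1/\tau)$, which proves the last bound.
\end{proof}

The state coordinate $u=\log y$ is not rational in $y$. For the lower bounds we remove it by taking a difference along the mesh.

\begin{lemma}\label{lem:low}
Let the parameters be steep.
\begin{enumerate}
\item[(i)] Fix $\delta>0$. If $X=[jh-\delta,jh+\delta]\subset[0,1]$ and $h$ is small in terms of $\delta$, then $\dist_X(\lambda_j',V^+)\ge c\ei$.
\item[(ii)] There is $\tau_0>0$ such that $\dist_{[0,1]}(\lambda_j',V^+)\ge c\eb$ for $\tau\le\tau_0$ and $j\in\{0,N\}$.
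\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $R\in\sigma_j'+V^+$ and $m=\lceil1/\tau\rceil$. Then $m\le N$ and $1\le m\tau\le\alpha\delta/4$. The function $\Delta(u)=R(u)-R(u-m\tau)$ has pole list $0,\tau,\dots,(N+m)\tau$, with $j\tau$ and $(j+m)\tau$ each listed twice. On $I=[j\tau-\alpha\delta/2,\,j\tau+\alpha\delta/2]$ it is bounded by $2\|R\|_{\alpha X}$.

For $|u-j\tau|\le\alpha\delta/4$ we have $\rho'(u)\ge\gamma:=1-2e^{-\alpha\delta/4}$. The sum in Lemma~\ref{lem:rat}(ii), with $p_1=j\tau$, is thus at most
\[
2\sum_{l\ge1}g(l\gamma\tau)+g(\gamma)+(2N+1)\,g(\gamma\alpha\delta/4).
\]
The last two terms are bounded. The first is bounded if $\tau>1$. If $\tau\le1$, it equals $\pi^2/\tau-\log(1/\tau)+O(1)$, by Lemma~\ref{lem:sum} and $(1-\gamma)/\tau=O(1)$. In both cases $\alpha\|\Delta\|_I\ge c\ei$.

(ii) The reflection $x\mapsto1-x$ preserves $V^+$, so take $j=0$. Let $R\in\sigma_0'+V^+$, and choose $R_1\in\sigma_1'+V$ with $\alpha\|R_1\|_{[0,\alpha]}=d_1$. On $I=[\tau,\alpha]$ consider
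\[
\Delta(u)=R(u)-R(u-\tau)+R_1(u).
\]
The terms $\sigma_1'$ cancel, so $\Delta$ has pole list $0,0,\tau,\dots,(N+1)\tau$. For $0\le u\le\alpha/2$,
\[
\rho'(u)=\sigma(u-\tau)-\sigma(u-\alpha)\ge\gamma\sigma(u),\qquad \gamma:=e^{-\tau}-2e^{-\alpha/2}=1-O(\tau).
\]
Since $\sigma$ increases, it follows that $\rho(u)-\rho(0)\ge\int_0^{\gamma u}\sigma$ there. The sum in Lemma~\ref{lem:rat}(ii) is at most
\[
\sum_{l\ge1}G_0(l\gamma\tau)+(N+1)G_0(\gamma\alpha/2)=\frac\kappa\tau-\frac12\log\frac1\tau+O(1).
\]
Also $\rho'(0)\ge\gamma/2$. Therefore $2\alpha\|R\|_{[0,\alpha]}+d_1\ge\alpha\|\Delta\|_I\ge c\eb$. By Lemma~\ref{lem:up}, $d_1\le C\tau\eb$, and this term can be absorbed when $\tau$ is small.
\end{proof}

\section{Multiplication by the Vector Field}\label{sec:field}

The derivative of $\Lambda_v$ along the flow is $\sum_if_i\,\partial_i\Lambda_v$. We now show that multiplication by $f_i$ adds only a small error to those found above. Throughout this section $\tau\le1$.

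\subsection{Logistic Interpolation}

Let $D=\{z\in\mathbb C:-1\le\operatorname{Re}z\le\alpha+1,\ |\operatorname{Im}z|\le\pi-\tau\}$.

\begin{lemma}\label{lem:int}
There are a projection $\Pi$ onto $V$, given by interpolation at real nodes, and complex measures $\nu_u$ on $\partial D$, such that
\[
F(u)-\Pi F(u)=\int F\,d\nu_u\qquad(0\le u\le\alpha)
\]
for every $F$ holomorphic near $D$. Moreover, the number
\[
\varepsilon=\tau^{-n-1}\sup_{\alpha a\le u\le\alpha b}\int(1+|z-u|)\,d|\nu_u|(z)
\]
satisfies $\varepsilon\le Ce^{-2c_1/\tau}$ for a constant $c_1>0$. If $P$ is interior, then $\varepsilon\le Ch^{1/2}\ei$ up to a negligible term.
\end{lemma}

\begin{proof}
Take the nodes $t_k=(k+\frac12)\tau$, $0\le k\le N$, and put
\[
\omega(z)=e^{z/2}\prod_{k=0}^N\frac{\sinh((z-t_k)/2)}{\cosh((z-k\tau)/2)},\qquad
\Pi F(u)=\sum_{k=0}^N\frac{F(t_k)\,\omega(u)}{2\omega'(t_k)\sinh((u-t_k)/2)}.
\]
The $N+1$ cardinal functions in this sum have pole list $0,\tau,\dots,N\tau$ and vanish at $y=0$. They therefore form a basis of $V$, and $\Pi$ is a projection onto $V$. The residue theorem gives the error formula, with
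\[
d\nu_u(z)=\frac{\omega(u)}{\omega(z)}\,\frac{dz}{4\pi\mathrm i\,\sinh((z-u)/2)}.
\]
On $\partial D$ we have $|\sinh((z-u)/2)|\ge ce^{|z-u|/2}$. It remains to estimate $\omega$.

Let $q_\theta(t)=\log|1-e^{-|t|+\mathrm i\theta}|$ for $0\le\theta\le\pi$. Then
\[
|2\sinh((t+\mathrm i\theta)/2)|=e^{|t|/2+q_\theta(t)},\qquad |2\cosh((t+\mathrm i\theta)/2)|=e^{|t|/2+q_{\pi-\theta}(t)}.
\]
The function $q_\theta(t)$ increases with $\theta$, and hence so does $|\omega(t+\mathrm i\theta)|$. Counting the centers on each side of $t\in[-1,\alpha+1]$ gives
\[
\frac t2+\frac12\sum_k\big(|t-t_k|-|t-k\tau|\big)=\frac\alpha4+O(1).
\]
For $\theta\in\{\tau,\pi-\tau\}$, the function $q_\theta$ has at most four monotone pieces and is $O(\log(e/\tau))$. Comparing sums with integrals, we get
\begin{equation}\label{eq:omega}
\log|\omega(t+\mathrm i\theta)|=\frac\alpha4+\frac1\tau\int_0^\alpha(q_\theta-q_{\pi-\theta})(t-s)\,ds+O(\log(e/\tau)).
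\end{equation}
This also holds for $\theta=0$ and $t\in\{-1,\alpha+1\}$, since these points are at distance at least $1/2$ from all nodes and centers.

Put $\varphi(t)=q_\pi(t)-q_0(t)=\log\coth(|t|/2)$ and $U(t)=\int_0^\alpha\varphi(t-s)\,ds$. The identity
\[
\int_\R q_\theta=-2\sum_{m\ge1}\frac{\cos m\theta}{m^2}=-\frac{\pi^2}3+\pi\theta-\frac{\theta^2}2
\]
shows that $\int_\R\varphi=\pi^2/2$, and that the nonnegative function $\varphi-(q_{\pi-\tau}-q_\tau)$ has integral $\pi\tau$. So the integral in \eqref{eq:omega} is $-U(t)+O(\tau)$ for $\theta=\tau$, and $U(t)+O(\tau)$ for $\theta=\pi-\tau$. We use $|\omega(u)|\le|\omega(u+\mathrm i\tau)|$, and on the vertical sides also $|\omega(z)|\ge|\omega(\operatorname{Re}z)|$ and $U(\alpha+1)=U(-1)$. For an absolute constant $p$ this yields
\[
\Big|\frac{\omega(u)}{\omega(z)}\Big|\le C\tau^{-p}
\begin{cases}
e^{-(U(u)+U(\operatorname{Re}z))/\tau}&\text{on the horizontal sides of }D,\\
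e^{-(U(u)-U(-1))/\tau}&\text{on the vertical sides of }D.
\end{cases}
\]
Since $\varphi$ decreases on $(0,\infty)$ and $\alpha\ge1$,
\[
U(u)-U(-1)\ge U(0)-U(-1)\ge\int_0^1\varphi-\int_1^2\varphi>0.
\]
As $U\ge0$, this proves $\varepsilon\le Ce^{-2c_1/\tau}$.

Now let $P$ be interior and $\delta=\min(a,1-b)$. If the parameters are not steep, or if $\tau^{-p-n-1}>h^{-1/2}$, the bound just proved makes $\varepsilon$ negligible. In the remaining case, the part of $\partial D$ with $|z-u|>\alpha\delta/2$ contributes a negligible amount. The other part lies on the horizontal sides. On it, $U(u)$ and $U(\operatorname{Re}z)$ are at least $\pi^2/2-Ce^{-\alpha\delta/2}\ge\pi^2/2-C\tau$. Its contribution is therefore at most $C\tau^{-p-n-1}e^{-\pi^2/\tau}\le Ch^{1/2}\ei$.
\end{proof}

\subsection{Reduction to One Variable}

\begin{lemma}\label{lem:red}
Let $\phi$ be a scalar function with $\|\phi\|_r\le1$. Fix $v$ and $i$, put $j=v_i$, and let $\phi^\circ$ be $\phi$ with its $i$th argument frozen at $jh$. With $C$ independent of $\phi$,
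\begin{align}
\dist_P(\phi,V^{\otimes n})&\le C(h^r+\varepsilon),\label{eq:r1}\\
\dist_P\big((\phi-\phi^\circ)\partial_i\Lambda_v,V^{\otimes n}\big)&\le C(\alpha h^r+\varepsilon),\label{eq:r2}\\
\dist_P\big(\phi\,\partial_i\Lambda_v,V^{\otimes n}\big)&\le C(\alpha h^r+\varepsilon)+\|\phi^\circ\|_Q\,d_j.\label{eq:r3}
\end{align}
\end{lemma}

\begin{proof}
Choose $\chi$ whose Fourier transform is real, even, smooth, supported in the unit ball, and equal to one near zero. Let $F=\phi*\Omega^n\chi(\Omega\,\cdot)$, where $\Omega=c_1/(\pi\sqrt n\,h)$. The moments of $\chi$ of positive order vanish, so $|F-\phi|\le Ch^r$ on $\R^n$.

By the Paley--Wiener estimate, $F$ is entire, and its derivatives of order at most $r$ at $x+\mathrm i\xi$ are bounded by $Ce^{\Omega|\xi|}$. On $(D/\alpha)^n$ we have $|\xi|\le\pi\sqrt n/\alpha$. Taylor's formula in $\xi$ gives, on this set,
\[
|F|\le M_0:=C(1+\alpha^{-r}e^{c_1/\tau}),\qquad |\nabla F|\le M_1:=C(1+\alpha^{1-r}e^{c_1/\tau}).
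\]
Since $\varepsilon e^{c_1/\tau}\le C\tau^r$, we have
\begin{equation}\label{eq:M}
M_0\varepsilon\le C(\varepsilon+h^r),\qquad M_1\varepsilon\le C(\varepsilon+\alpha h^r).
\end{equation}

The error of $\Pi^{\otimes n}$ at $u\in\alpha P$ is integration against the measure $\nu=\delta_u-\bigotimes_k(\delta_{u_k}-\nu_{u_k})$ on $D^n$. Expanding the product and using that $\varepsilon$ is bounded, we obtain
\begin{equation}\label{eq:nu}
\int(1+|z-u|)\,d|\nu|\le C\tau^{n+1}\varepsilon.
\end{equation}
The same bound holds in fewer variables. Interpolating $F$ proves \eqref{eq:r1}.

On $D$ we have $|\sigma_k(z)|\le C/\tau$ and $|z-j\tau|\,|\sigma_j'(z)|\le C/\tau^2$. Also $|F-F^\circ|\le M_1|z_i-j\tau|/\alpha$ at $z/\alpha$. Hence $|(F-F^\circ)\partial_i\Lambda_v|\le CM_1\tau^{-n-1}$ on $(D/\alpha)^n$. By \eqref{eq:nu}, the interpolation error of this function is at most $CM_1\varepsilon$. Replacing $F$ by $\phi$ costs $C\alpha h^r$, so \eqref{eq:r2} follows from \eqref{eq:M}.

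Finally, write $\partial_i\Lambda_v=\lambda_j'\tilde\Lambda$, where $\tilde\Lambda=\prod_{k\ne i}\lambda_{v_k}$. Let $S$ be the interpolant of $F^\circ\tilde\Lambda$ in the other $n-1$ variables, with $S=F^\circ$ if $n=1$. The error measure in those variables annihilates $\tilde\Lambda$. Thus, for $x\in P$,
\[
|F^\circ\tilde\Lambda-S|(x)=\Big|\int\big(F^\circ(z/\alpha)-F^\circ(x)\big)\tilde\Lambda(z/\alpha)\,d\nu(z)\Big|\le CM_1\varepsilon/\alpha.
\]
It follows that $\|\phi^\circ\tilde\Lambda-S\|_P\le C(h^r+\varepsilon/\alpha)$. Choose $Y\in V$ with $\|\lambda_j'-Y\|_{[0,1]}=d_j\le\alpha/4$. Then $Y(x_i)S\in V^{\otimes n}$, and
\[
\|\phi^\circ\partial_i\Lambda_v-YS\|_P\le\frac\alpha4\|\phi^\circ\tilde\Lambda-S\|_P+d_j\|S\|_P\le C(\alpha h^r+\varepsilon)+d_j\|\phi^\circ\|_Q.
\]
Adding \eqref{eq:r2} gives \eqref{eq:r3}.
\end{proof}

\section{Convergence and Error Bounds}\label{sec:conv}

\subsection{Convergence in $\alpha$ and $h$}

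We say that $f$ \emph{crosses the boundary} if $f_i(x)\ne0$ for some $i$ and some $x\in Q$ with $x_i\in\{0,1\}$.

\begin{theorem}\label{thm:main}
Let $f$ be Lipschitz and not identically zero on $P$. With the notation \eqref{eq:eta}, put $\eta=\eb$ if $P=Q$ and $f$ crosses the boundary, and $\eta=\ei$ otherwise. There are $c,C,h_0>0$, depending only on $f$ and $P$, such that for all $\alpha\ge1$ and $h\le h_0$,
\begin{equation}\label{eq:main}
c\,\eta-C\alpha h\ \le\ E_P(f)\ \le\ C(\eta+\alpha h).
\end{equation}
Along any sequence of parameters with $h\to0$, we have $E_P(f)\to0$ if and only if $\eta\to0$. When $h\le h_0$ and $\alpha h\ge1$, we have $E_P(f)\asymp\alpha$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} If $\tau>1$, the choice $K=0$ gives $E_P(f)\le C\alpha\le C\eta$. Let $\tau\le1$, so that $\varepsilon\le C\tau$. We use \eqref{eq:rows} and Lemma~\ref{lem:red} with $r=1$. The constant observable has derivative zero, and \eqref{eq:r1} treats the state coordinates. By \eqref{eq:r3}, a term $f_i\,\partial_i\Lambda_v$ with $v_i=j$ is approximated within $C\tau+\|f_i^\circ\|_Qd_j$. If the parameters are not steep, $d_j$ is negligible by Lemma~\ref{lem:up}. If they are steep and $s_j\ge2\log(1/\tau)$, then $d_j\le C\ei\le C\eta$. For steep parameters and $s_j<2\log(1/\tau)$ there are three cases.

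\textbf{Case 1}, $P=Q$ and $f$ crosses the boundary. Here $d_j\le C\eb$ suffices.

\textbf{Case 2}, $P=Q$ and $f$ does not cross the boundary. The Lipschitz condition gives $\|f_i^\circ\|_Q\le Cs_j/\alpha$. Hence $\|f_i^\circ\|_Qd_j\le C\log(1/\tau)e^{-c/\tau}\le C\tau$.

\textbf{Case 3}, $P$ is interior. Since $s_j<2\log\alpha$, the center $jh$ is at distance at least $\frac12\min(a,1-b)$ from $[a,b]$. The term $f_i\,\partial_i\Lambda_v$ is then negligible on $P$, and we approximate it by zero.

\emph{Lower bound.} We may assume that the parameters are steep, since otherwise $\eta$ is negligible. Choose $i$ and a point $x^*$ in the interior of $P$ with $f_i(x^*)\ne0$. Let $jh$ be a center nearest to $x_i^*$. Take $v_i=j$, and $v_k=0$ for $k\ne i$.

Restrict all functions to the line through $x^*$ parallel to the $i$th axis, and let $\phi$ be the restriction of $f_i$. For $k\ne i$, both $1-\lambda_0(x_k^*)$ and $\lambda_0'(x_k^*)$ are $O(\alpha e^{-c\alpha})$. On this line, therefore,
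\[
f\cdot\nabla\Lambda_v=\phi(jh)\lambda_j'+(\phi-\phi(jh))\lambda_j'+O(\alpha^2e^{-c\alpha}).
\]
The dictionary restricts to elements of $V^+$, and $|\phi(jh)|\ge c$. Up to a negligible term, we conclude that
\begin{equation}\label{eq:line}
E_P(f)\ge c\dist_{[a,b]}(\lambda_j',V^+)-\dist_{[a,b]}\big((\phi-\phi(jh))\lambda_j',V\big).
\end{equation}
The last distance is at most $C\tau$. For $\tau\le1$ this is \eqref{eq:r2} in one variable. For $\tau>1$ it holds because $|x-jh|\lambda_j'(x)$ is bounded. Lemma~\ref{lem:low}(i) now gives $E_P(f)\ge c\ei-C\tau$.

Suppose that $P=Q$ and $f$ crosses the boundary. For $\tau>\tau_0$ we have $\eb\le C\ei$, and the bound is already proved. For $\tau\le\tau_0$, use continuity to choose $i$ and $x^*$ with $f_i(x^*)\ne0$, $x_i^*\in\{0,1\}$, and all other coordinates in $(0,1)$. Then \eqref{eq:line} holds with $j\in\{0,N\}$, and Lemma~\ref{lem:low}(ii) gives $E_Q(f)\ge c\eb-C\tau$. This proves \eqref{eq:main}.

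\emph{Consequences.} If $\tau$ is bounded below, then $\eta\asymp\alpha=\tau/h$, and \eqref{eq:main} gives $E_P(f)\asymp\alpha$ for small $h$. So, when $h\to0$, each of the conditions $E_P(f)\to0$ and $\eta\to0$ forces $\tau\to0$. By \eqref{eq:main}, they are equivalent.
\end{proof}

For $\alpha=\beta N/\log N$ with $\beta>0$ fixed, we have
\begin{equation}\label{eq:beta}
\ei\asymp N^{1-\pi^2/\beta},\qquad \eb\asymp N^{1-\kappa/\beta}(\log N)^{-1/2}.
\end{equation}
This gives the conditions $\beta<\pi^2$ and $\beta\le\kappa$ stated in the introduction. Removing the hyperplanes through the centers would not change $E_P(f)$, because the residual is continuous.

\subsection{Error Bounds for Smooth Vector Fields}

For smoother fields, the term $\alpha h$ improves to $\alpha h^r$ in the interior, and this order is optimal.

\begin{theorem}\label{thm:smooth}
Let $r\ge1$ be an integer and let $P$ be interior. For all $\alpha\ge1$ and all sufficiently small $h$, the following hold.
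\begin{enumerate}
\item[(i)] If $\|f\|_r<\infty$ and $f$ is not identically zero on $P$, then
\[
c\ei-C\alpha h^r\le E_P(f)\le C(\ei+\alpha h^r).
\]
\item[(ii)] With constants depending only on $n$, $r$ and $P$,
\[
\sup_{\|f\|_r\le1}E_P(f)\ \asymp\ \alpha h^r+(\alpha+h^{-1})\,e^{-\pi^2/(\alpha h)}.
\]
\item[(iii)] On the whole cube, $E_Q(f)\le C\|f\|_r\,\alpha\,(h^r+e^{-c/(\alpha h)})$, with constants depending only on $n$ and $r$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\tau>1$, the upper bounds follow from the choice $K=0$, and the lower bounds from Theorem~\ref{thm:main}. Let $\tau\le1$. Part (iii) follows from Lemma~\ref{lem:red} and the bounds $d_j\le C\alpha e^{-c/\tau}$ and $\varepsilon\le Ce^{-2c_1/\tau}$.

For (i), repeat the proof of Theorem~\ref{thm:main}, applying Lemma~\ref{lem:red} with the given $r$. In the upper bound and in \eqref{eq:line}, the error $C\tau$ becomes $C(\alpha h^r+\varepsilon)$. Lemma~\ref{lem:int} gives $\varepsilon\le C(h^{1/2}\ei+h^r)$, and (i) follows for small $h$. The upper bound is uniform over $\|f\|_r\le1$, so it also gives the upper bound in (ii).

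By (i) for a constant field, the supremum in (ii) is at least $c\ei-C\alpha h^r$. It remains to show that it is at least $c\alpha h^r$. For an odd integer $L$, to be chosen below, take
\[
f(x)=\Big(\frac h{L\pi}\Big)^r\big(\cos(L\pi x_1/h),0,\dots,0\big),
\]
so that $\|f\|_r\le1$. Let $jh$ be a center nearest to $(a+b)/2$, and let $v=(j,0,\dots,0)$. Restrict to the line $x_2=\dots=x_n=b$, and note that $\lambda_0(b)\ge1/2$. It is enough to prove, for an $L$ independent of $\alpha$ and $h$, that
\[
\dist_{[\alpha a,\alpha b]}\big(\cos(L\pi u/\tau)\,\sigma_j'(u),\ V^+\big)\ge1/100.
\]

Suppose that some $Y\in V^+$ is closer than this. Then $R(u)=Y(u)-Y(u-\tau)$ has pole list $0,\tau,\dots,(N+1)\tau$. As $L$ is odd, $R$ is within $1/50$ of $\cos(L\pi u/\tau)(\sigma_j'+\sigma_{j+1}')$ on $I=[A,B]=[\alpha a+\tau,\alpha b]$. Thus $\|R\|_I\le1$. Since $2\sigma'(1)>1/3$, the values $R(j\tau)$ and $R(j\tau+\tau/L)$ differ by at least $1/2$. So $|R'(u)|\ge L/(2\tau)$ at some $u$ between these two points.

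At this $u$, both $u-A$ and $B-u$ are at least $c\alpha$. Hence $\ell'(u)\le C$ and $\ell(u)=u-B+O(1)$. For every real $t$ we have $\rho(t)=\bar t-B+O(1)$, where $\bar t$ is the point of $I$ nearest to $t$. Summing separately over the poles inside and outside $I$ in Lemma~\ref{lem:rat}(iii), and using $N=\alpha/\tau$, we get
\[
|R'(u)|\le C(\tau^{-1}+Ne^{-c\alpha})\le C/\tau.
\]
Here $C$ does not depend on $L$. Taking $L>2C$ gives a contradiction.
\end{proof}

\section{Examples}\label{sec:ex}

We apply the theorems to the two systems simulated in \cite{jy}. In each case a square is mapped affinely onto $Q$, which leaves the product $\alpha h$ unchanged.

\subsection{The Van der Pol Oscillator}

Consider $\dot x_1=x_2$, $\dot x_2=-x_1+\mu(1-x_1^2)x_2$ on a square centered at the origin, and let $\alpha=\beta N/\log N$. Theorem~\ref{thm:smooth}(i) with large $r$, together with \eqref{eq:beta}, gives $E_P(f)\asymp N^{1-\pi^2/\beta}$ for interior $P$. The field crosses the boundary, so Theorem~\ref{thm:main} gives $E_Q(f)\asymp N^{1-\kappa/\beta}(\log N)^{-1/2}$ for $\beta>\kappa$. For $\kappa<\beta<\pi^2$, the same dictionaries therefore have an error that vanishes in the interior and diverges on the whole square. Large errors at the edge of the mesh were observed numerically in \cite{jy}.

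\subsection{The Bistable Toggle Switch}

The model of \cite{gardner} is
\[
\dot x_1=\frac{a_1}{1+x_2^{n_1}}-\delta x_1,\qquad \dot x_2=\frac{a_2}{1+x_1^{n_2}}-\delta x_2.
\]
Take positive parameters, integer exponents and a square $[0,L]^2$. Since $\dot x_1>0$ on $x_1=0$, the field crosses the boundary even when the square is forward invariant. The threshold on the whole square is thus $\kappa$. For fixed $\alpha$, Theorem~\ref{thm:smooth}(iii) gives an error $O(N^{-r})$ for every $r$ on the whole square, including across the separatrix.

\section{Conclusions}

We have determined when the SILL dictionary on an evenly spaced mesh has vanishing uniform closure error. For a Lipschitz field, the critical steepness is asymptotic to $\pi^2N/\log N$. It drops to $\kappa N/\log N$ when the error is measured on the whole cube and the field crosses the boundary. For fields with $r$ bounded derivatives, we found the worst-case interior error up to constants for every $\alpha\ge1$.

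Like the theorem of \cite{jy}, these results concern the residual of the generator equation. To bound the error of the forecast $e^{tK}\psi(x_0)$ one must also control $e^{tK}$, which we have not done. It remains to determine whether $K$ can be chosen with such control throughout the range of convergence, and to find the thresholds for the mixed dictionaries of \cite{jby}.

\begin{thebibliography}{99}

\bibitem{koopman} B. O. Koopman, Hamiltonian systems and transformation in Hilbert space, \emph{Proc. Natl. Acad. Sci. USA} 17 (1931), 315--318.

\bibitem{williams} M. O. Williams, I. G. Kevrekidis and C. W. Rowley, A data-driven approximation of the Koopman operator: extending dynamic mode decomposition, \emph{J. Nonlinear Sci.} 25 (2015), 1307--1346.

\bibitem{korda} M. Korda and I. Mezi\'c, On convergence of extended dynamic mode decomposition to the Koopman operator, \emph{J. Nonlinear Sci.} 28 (2018), 687--710.

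\bibitem{cukarska} A. \v{C}ukarska, M. Gollwitzer, V. M. Li, V. Fediukov, Z. Monfared and F. Dietrich, Data-driven random-feature approximation of Koopman generators of nonlinear continuous-time systems, arXiv:2610.39897.

\bibitem{jy} C. A. Johnson and E. Yeung, A class of logistic functions for approximating state-inclusive Koopman operators, arXiv:1712.03132.

\bibitem{jby} C. A. Johnson, S. Balakrishnan and E. Yeung, Heterogeneous mixtures of dictionary functions to approximate subspace invariance in Koopman operators, arXiv:2206.13585; journal version in \emph{J. Nonlinear Sci.}

\bibitem{jby1} C. A. Johnson, S. Balakrishnan and E. Yeung, Learning invariant subspaces of Koopman operators, Part 1: A methodology for demonstrating a dictionary's approximate subspace invariance, arXiv:2212.07358.

\bibitem{lmx} J. Li, T. Mao and J. Xu, Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations, arXiv:2608.18520.

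\bibitem{fw} Z. Fu and Y. Wang, Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks, arXiv:2608.19797.

\bibitem{bd} R. Bi and W. Deng, Fully deterministic shallow neural networks with localized activations: construction and optimal Sobolev approximation, arXiv:2610.09338.

\bibitem{ms} V. Maz'ya and G. Schmidt, \emph{Approximate Approximations}, American Mathematical Society, 2007.

\bibitem{ht} D. Huybrechs and L. N. Trefethen, Sigmoid functions and multiscale resolution of singularities, arXiv:2303.01967.

\bibitem{walsh} J. L. Walsh, \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}, 5th ed., American Mathematical Society, 1969.

\bibitem{be} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}, Springer, 1995.

\bibitem{stenger} F. Stenger, Explicit, nearly optimal, linear rational approximation with preassigned poles, \emph{Math. Comp.} 47 (1986), 225--252.

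\bibitem{newman} D. J. Newman, Rational approximation to $|x|$, \emph{Michigan Math. J.} 11 (1964), 11--14.

\bibitem{gardner} T. S. Gardner, C. R. Cantor and J. J. Collins, Construction of a genetic toggle switch in \emph{Escherichia coli}, \emph{Nature} 403 (2000), 339--342.

\end{thebibliography}
\end{document}
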